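# When is the majority vote error a random walk?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Hodgkinson, Theisen and Mahoney proved an invariance principle for the disagreement among $N$ independent classifiers, and used it heuristically to extrapolate the majority vote error. We determine when the error itself obeys such a law, allowing any number of classes and arbitrary dependence between predictions at different inputs. (1) Under a margin condition, the error has a Wiener limit if and only if an explicit condition holds at the decision boundary. We also identify non-Gaussian limits that arise when it fails. (2) For every ensemble and data distribution, with no margin or smoothness condition, error and disagreement have a joint Wiener limit after almost every small offset of the class scores. (3) We derive asymptotically exact prediction bands, valid for all larger ensemble sizes at once, and a multiclass $1/N$ law for the mean error.

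## 1 Introduction

Each member of an ensemble costs a training run, so one would like to know how far the test error can still move before training another. The "universal law for ensembling" of Kim et al. [KHTM24, Theorem 5] approaches this question through the *disagreement*, which it decomposes into a hyperbola and a random walk. Their proof uses the fact that disagreement is a multiple of a $U$-statistic of order two. The majority vote error is an integral of discontinuous functions of all the classifiers, and their theorem does not apply to it.

The central limit theorem of Lopes [Lop19] does concern the error, but only for a model in which one uniform random variable determines all the predictions of a classifier. Our aim is to remove that model, treat the whole error trajectory, and find the exact condition for a Wiener limit. We make three contributions.

1. We define the **balance** of an ensemble and use it to give a **necessary and sufficient condition** for the invariance principle (Theorem 1). We also compute **non-Gaussian limits** for unbalanced ensembles (Theorem 2).
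2. We prove a **joint law for disagreement and error** for every ensemble and almost every small score offset (Theorem 3). Its first coordinate is the invariance principle of [KHTM24].
3. We determine the **hyperbolic term** of the mean error for any number of classes (Proposition 2), and the limit law of the **number of classifiers needed** for a given tolerance (Corollary 1).

Section 2 fixes notation and reviews earlier results. Section 3 introduces balance, Section 4 states the criterion, and Section 5 gives the universal law and its use in prediction. Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Let $z=(x,y)\sim\mathcal D$ have label in $[K]$. Let $h_1,h_2,\dots$ be independent classifiers with law $\rho$; unsubscripted $\mathbb P$, $\mathbb E$ and the norms $\|\cdot\|_q$ refer to these draws. As standing conventions, $h(x)$ is jointly measurable and $\mathbb H=\{g\in L^2(\rho):\mathbb E_\rho g=0\}$ is separable. We write $\|\cdot\|$ for the Hilbert norm on $\mathbb H^{\otimes k}$, with $\mathbb H^{\otimes0}=\mathbb R$, and put $S_n(g)=\sum_{i\le n}g(h_i)$.

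Let $p_\ell(x)=\mathbb P_\rho(h(x)=\ell)$, and let $\hat p_{n,\ell}(x)$ be the corresponding fraction among the first $n$ classifiers. Fix an offset $b\in[-\frac1{8K},\frac1{8K}]^K$. Let $L_n$ be the error under $\mathcal D$ of $\arg\max_\ell(\hat p_{n,\ell}+b_\ell)$, with any tie-breaking rule. Define $L_\infty$ in the same way from $p$. **The ordinary majority vote is the case $b=0$.** We study
$$
Z_n=\sqrt n\,(L_n-L_\infty),\qquad \zeta_N(t)=\frac{[Nt]}{\sqrt N}\,(L_{[Nt]}-L_\infty),
$$
with $\zeta_N(t)=0$ for $t<1/N$. Weak convergence of processes, written $\Rightarrow$, is in the Skorokhod space on $[0,1]$.

For $\ell\ne y$, put $m_\ell=p_y+b_y-p_\ell-b_\ell$. Let $j=j(z)$ be the first label minimizing $m_\ell$. The margin is $m=m_j$, and the second margin is $\tilde m=\min_{\ell\ne y,j}m_\ell$, which is infinite if $K=2$. Define
$$
\xi_z(h)=\mathbb 1(h(x)=y)-\mathbb 1(h(x)=j)-(p_y-p_j),\qquad v=\|\xi_z\|.
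$$
If $|m|\le\frac1{4K}$, then $\max(p_y,p_j)\ge\frac3{4K}$ and $|p_y-p_j|\le\frac1{2K}$. Hence $v^2=p_y+p_j-(p_y-p_j)^2\in[\frac1{2K},1]$. At such points set
$$
s=\operatorname{sign}m,\qquad r=|m|/v,\qquad e=-s\,\xi_z/v,
$$
with $\operatorname{sign}0=1$. Elsewhere set $r=\infty$ and $e=0$. Thus $r$ is a standardized margin, and the unit vector $e$ measures how a classifier pushes against the limiting decision. Note that $|e|\le2\sqrt{2K}$.

### 2.2 Earlier laws in the number of classifiers

Let $D(h,h')=\mathbb P_{\mathcal D}(h(X)\ne h'(X))$ have mean $D_\infty$, and let $U_n$ be its average over distinct pairs among $h_1,\dots,h_n$. Put $g_D(h)=\mathbb E_{h'\sim\rho}D(h,h')-D_\infty$. Theorem 5 of [KHTM24] writes the empirical disagreement as $(1-1/N)U_N$ and shows that
$$
\zeta_N^D(t):=\frac{[Nt]}{\sqrt N}(U_{[Nt]}-D_\infty)\ \Rightarrow\ 2\|g_D\|B(t),\tag{1}
$$
where $B$ is a standard Wiener process and we set $U_0=U_1=D_\infty$. The passage from (1) to the error in that paper is an approximation based on an upper bound.

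For two classes, and under smoothness conditions, [Lop20, CS17] prove $\mathbb EL_N=L_\infty+c/N+o(1/N)$ and bound the variance. Liu [Liu26] gives sharp bounds on expected vote accuracy from two moments.

The closest result to ours is [Lop19, Theorem 3.1]. It proves that $Z_N$ is asymptotically normal, and that the bootstrap is consistent, in the *first-order model*. There $[0,1]$ is divided into intervals of lengths $p_\ell(x)$, and $h(x)$ is the index of the interval containing a single uniform variable. The class-conditional laws of $p(X)$ are assumed to have $C^1$ densities. Recent work on choosing forest sizes [PDL26] takes covariance scaling and approximate normality across ensemble sizes as hypotheses.

## 3 The Balance of an Ensemble

We separate two kinds of condition. The first concerns only the law of the vote shares and the label.

**Definition 1 (Regular margins).** The margins are *regular* if

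- (R1) $\mathbb P_{\mathcal D}(r\le t)\le Ct$ for some $C$ and all $t>0$;
- (R2) $\lim_{\lambda\downarrow1}\limsup_{t\downarrow0}t^{-1}\mathbb P_{\mathcal D}(t<r\le\lambda t)=0$;
- (R3) $\mathbb P_{\mathcal D}(|m|\le t,\ |\tilde m|\le t)=o(t)$ as $t\downarrow0$.

For the ordinary vote, it suffices that $p(X)$ has a bounded density on the simplex. Indeed, for fixed $w=p_y+p_j$, the map $u\mapsto u/\sqrt{w-u^2}$ has derivative at least $1$. So $r$ has a bounded density on $[0,\infty)$, and the probability in (R3) is $O(t^2)$.

The second condition concerns the dependence between predictions at different inputs.

**Definition 2 (Balance).** The *boundary moments* are
$$
A_k(t)=t^{-1}\,\mathbb E_{\mathcal D}[s\,e^{\otimes k};\ r\le t]\in\mathbb H^{\otimes k},\qquad k\ge0.
$$
The ensemble is *balanced* if, as $t\downarrow0$,
$$
A_k(t)\to0\quad(k\text{ even}),\qquad A_k(\lambda t)-A_k(t)\to0\quad(k\text{ odd},\ \lambda>0).
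$$

The even conditions compare the two sides of the decision boundary. The odd conditions ask for slow variation across scales. All are statements about pairwise correlations of votes, since $\langle e^{\otimes k},e'^{\otimes k}\rangle=\langle e,e'\rangle^k$.

In the following examples $K=2$, $b=0$, $Y=1$, and $m=u$ is uniform on $[-1,1]$. They therefore have regular margins, and share the same average error, disagreement, polarization and curve $N\mapsto\mathbb EL_N$.

**Example 1.** Let $h(u)=1$ exactly when $U\le u$, with $U$ uniform on $[-1,1]$. The even moments tend to zero, and the odd ones to $(\operatorname{sign}U)^{\otimes k}$. This first-order model is balanced.

**Example 2.** Replace $U$ by $2\Phi(G_1\cos\kappa+G_2\sin\kappa)-1$, where $G_1,G_2$ are independent standard normals, $\Phi$ is their distribution function, and $\kappa=\kappa(u)=\log\log(3/|u|)$. Since $\kappa(\lambda t)-\kappa(t)\to0$, the ensemble is still balanced. However,
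$$A_1(t)=\operatorname{sign}\big(G_1\cos\kappa(t)+G_2\sin\kappa(t)\big)+o(1)$$
has no limit, although its norm tends to $1$.

**Example 3.** Fix an even $k_0\ge2$. Let $x=(u,a)$, with $a\in\{\pm1\}^{k_0}$ uniform subject to $\prod_ia_i=\operatorname{sign}u$. A classifier draws $U$ as in Example 1 and an independent uniform index $I$, and outputs $1$ exactly when $a_IU\le u$.

As $u\to0$, $\xi_z$ tends to $-a_I\operatorname{sign}U$, an injective linear function of $a$. The two conditional laws of $a$ have vanishing odd moments. Their even moments agree below order $k_0$ and differ at order $k_0$. Thus every $A_k(t)$ converges, with limit zero for $k<k_0$ and nonzero for $k=k_0$. No finite collection of boundary moments certifies balance.

A discontinuity along the whole boundary drives Example 3. Continuity in probability excludes it.

**Proposition 1.** *Let $b=0$, let $\mathcal X\subset\mathbb R^d$ be compact, and let $p$ extend to a $C^1$ map near $\mathcal X$. Suppose that $\mathbb P_{\mathcal D}(X\in\cdot\,,Y=y)$ has a bounded density $\mu_y$, extended by zero. Suppose that $\nabla(p_y-p_j)\ne0$ on $\Sigma_{yj}=\{x\in\mathcal X:p_y=p_j=\max_\ell p_\ell\}$ for all $y\ne j$. Finally, at surface-almost every $x\in\Sigma_{yj}$, suppose that no third label ties, $\mu_y$ is continuous, and $\mathbb P_\rho(h(x')\ne h(x))\to0$ as $x'\to x$.*

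*Then the margins are regular, the ensemble is balanced, and $A_1(t)/2$ converges to*
$$
g(h)=\sum_{y\ne j}\int_{\Sigma_{yj}}\frac{\mathbb 1(h(x)=j)-\mathbb 1(h(x)=y)}{|\nabla(p_y-p_j)(x)|}\,\mu_y(x)\,d\mathcal H^{d-1}(x).
$$

The proof is in Appendix A. Surface integrals of this type are familiar as derivatives of level-set probabilities [CFL18, Lop19]. No Donsker or complexity condition on the classifiers is needed here.

## 4 An Exact Criterion for the Invariance Principle

We can now state the main result. It is proved in Appendices B.1 and B.2.

**Theorem 1.** *Suppose the margins are regular, and let $\sigma\ge0$. The following are equivalent.*

- **(a)** $\zeta_N\Rightarrow\sigma B$.
- **(b)** *$\mathbb EZ_N\to0$, and $\mathbb E[\zeta_N(t)\zeta_N(1)]\to\sigma^2t$ for every $t\in(0,1]$.*
- **(c)** *The ensemble is balanced and $\|A_1(t)\|\to2\sigma$ as $t\downarrow0$.*
- **(d)** *The functions $g_N=\frac12A_1(N^{-1/2})$ satisfy $\|g_N\|\to\sigma$ and*
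$$\max_{n\le N}\big|n(L_n-L_\infty)-S_n(g_N)\big|=o_{\mathbb P}(\sqrt N).$$

By (b), the mean and covariance of a random walk already force a Gaussian limit. Statement (d) is a representation in the style of Bahadur [Bah66]. Example 2 shows that it can hold although $g_N$ has no limit, so the criterion is weaker than the existence of an influence function.

The first-order model satisfies Proposition 1 when $p(X)$ is taken as the feature, provided only that its densities are continuous on the simplex. Thus Theorem 1 contains the central limit theorem of [Lop19] and makes it functional.

To describe other limits, let $B_t(g)$ be a centered Gaussian family with covariance $\min(t,t')\langle g,g'\rangle$. Let $H_k$ be the orthonormal Hermite polynomials for a standard normal $G$, and put $\gamma_k=\mathbb E[G^+H_k(G)]$. Since $G^+=(G+|G|)/2$, we have $\gamma_1=1/2$ and $\gamma_k=0$ for odd $k\ge3$. Let $J_{k,t}$ be the linear isometry on symmetric tensors with $J_{k,t}(g^{\otimes k})=H_k(B_t(g)/\sqrt t)$ for unit $g$.

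**Theorem 2.** *Suppose the margins are regular and $A_k(t)\to A_k$ for every $k$. Then*
$$
(\zeta_N^D,\zeta_N)\Rightarrow\Big(2B_t(g_D),\ \ \tfrac12B_t(A_1)+\sqrt t\sum_{k\text{ even}}\gamma_kJ_{k,t}(A_k)\Big)_{t\in[0,1]}.
$$
*The series converges in $L^2$ for each $t>0$, and the limit has a continuous version starting at zero.*

The proof is in Appendix B.3. For Example 3 with $k_0=2$, the error process converges to $\frac14(|B(t)|-|B'(t)|)$, with $B,B'$ independent. So an ensemble and its first-order model can have limits of different types.

## 5 A Universal Law for the Majority Vote

Law (1) holds for every ensemble. Example 3 shows that the same cannot be true of the error at a prescribed offset. The exceptional offsets, however, always form a null set.

**Theorem 3.** *Let $\rho$, $\mathcal D$ and $K$ be arbitrary. For Lebesgue-almost every offset $b$, the margins are regular, the ensemble is balanced, and there is $g_b\in\mathbb H$ such that*
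$$
(\zeta_N^D,\zeta_N)\Rightarrow\big(2B_t(g_D),\,B_t(g_b)\big)_{t\in[0,1]},\qquad \mathbb EZ_N\to0,\qquad \operatorname{Var}Z_N\to\|g_b\|^2.
$$

In particular, the conclusion holds with probability one if $b$ is drawn once from an arbitrarily small cube around zero. The proof is in Appendix B.4.

The hyperbolic part of the disagreement law also has a counterpart. It does not require balance, and is proved in Appendix B.5.

**Proposition 2.** *Let $b=0$ and break ties uniformly. Suppose each measure $\mathbb P_{\mathcal D}(p(X)\in\cdot\,,Y=y)$ has a density $f_y$ with respect to $dp_1\cdots dp_{K-1}$ that is $C^1$ on the closed simplex. Then $\mathbb EL_N=L_\infty+c/N+o(1/N)$, where*
$$
c=\frac14\sum_{y\ne j}\int_{\{p_y=p_j=\max_\ell p_\ell\}}p_y\,(\partial_y-\partial_j)f_y\prod_{\ell\ne y,j}dp_\ell .
$$

For $K=2$ the integral is evaluation at $(\frac12,\frac12)$, and we recover the coefficient $f'(1/2)/8$ of [Lop20].

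We now turn to prediction from $M$ trained classifiers. Form $n=[\sqrt M]$ disjoint groups of size $n$, and let $\hat\sigma^2$ be $n$ times the sample variance of their vote errors. Let $N_\epsilon$ be the least $M$ such that $|L_N-L_\infty|\le\epsilon$ for all $N\ge M$. Write $B^*=\sup_{t\le1}|B(t)|$.

**Corollary 1.** *If the equivalent conditions of Theorem 1 hold with $\sigma>0$, then as $M\to\infty$ and $\epsilon\downarrow0$,*
$$
\frac{\sqrt M}{\hat\sigma}\sup_{N\ge M}|L_N-L_M|\Rightarrow B^*,\qquad
\frac{\sqrt M}{\hat\sigma}\Big(L_M-\inf_{N\ge M}L_N\Big)\Rightarrow|G|,\qquad
\epsilon^2N_\epsilon\Rightarrow\sigma^2(B^*)^2.
$$

*Proof.* We follow the last-exit argument of Hjort and Fenstad [HF92]. Rescaling (a) gives $\sqrt M(L_{[Mt]}-L_\infty)\Rightarrow\sigma B(t)/t$ on each interval $[1,T]$. By Lemma 1 below, the supremum over $t\ge T$ has $L^2$ norm $O(T^{-1/2})$. We may therefore pass to suprema over $[1,\infty)$.

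Both $B(t)/t$, indexed by $1/t$, and $B(t)/t-B(1)$, indexed by $1-1/t$, are Wiener processes. With the reflection principle, this gives the first two limits with $\sigma$ in place of $\hat\sigma$. Taking $M=[x/\epsilon^2]$ in the event $\{N_\epsilon\le M\}$ gives the third. Finally, $\hat\sigma\to\sigma$ in probability by Chebyshev's inequality, because $\operatorname{Var}Z_n\to\sigma^2$ and $\mathbb EZ_n^4$ is bounded by Lemma 1. ∎

For example, with limiting probability $0.95$, no amount of further ensembling lowers the error by more than $1.96\,\hat\sigma/\sqrt M$.

## 6 Discussion and Conclusion

Under regular margins, Theorem 1 decides exactly when the invariance principle for disagreement carries over to the majority vote error. The answer depends on correlations near the decision boundary, which average error, disagreement and polarization do not record.

Our results are asymptotic and concern population error. They give no convergence rate, and so do not justify extrapolation from three classifiers. The variance in Theorem 3 can vanish, as it does when $\mathcal D$ has finite support. We do not address the neural polarization conjecture of [KHTM24].

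## A More discussion on balance

### A.1 A sufficient condition

Suppose that (R3) holds and that, for every $k\ge0$, the two limits
$$
\Gamma_k=\lim_{t\downarrow0}t^{-1}\mathbb E_{\mathcal D}\big[(\xi/v)^{\otimes k};\ 0\le\pm m\le tv\big]\tag{2}
$$
exist and agree. Then $\mathbb P_{\mathcal D}(m=0)=0$ and $t^{-1}\mathbb P_{\mathcal D}(r\le t)\to2\Gamma_0$, which gives (R1) and (R2). Since $s\,e^{\otimes k}=(-1)^ks^{k+1}(\xi/v)^{\otimes k}$, the even moments tend to zero and the odd ones to $-2\Gamma_k$. So the margins are regular, the ensemble is balanced, and Theorem 2 applies.

### A.2 Proof of Proposition 1

Fix $y\ne j$. By compactness, the points with label $y$, rival $j$ and $|m|\le t$ lie in any given neighborhood of $\Sigma_{yj}$ once $t$ is small. Cover $\Sigma_{yj}$ by finitely many charts in which $u=p_y-p_j$ is a coordinate, take a partition of unity, and substitute $u=ta$ in (2). The result is the integral of a bounded function over $|a|\le1$ and over base points in $\{u=0\}$.

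At a base point outside $\Sigma_{yj}$ the integrand is eventually zero, because the point lies outside $\mathcal X$ or a third label is strictly ahead. At almost every base point in $\Sigma_{yj}$, the rival is eventually $j$, and $\mu_y$, $v$ and $\xi\in\mathbb H$ converge to their values there. By dominated convergence, for either sign,
$$
\Gamma_k=\sum_{y\ne j}\int_{\Sigma_{yj}}v\,(\xi/v)^{\otimes k}\frac{\mu_y}{|\nabla(p_y-p_j)|}\,d\mathcal H^{d-1}.
$$
The same substitution proves (R3), since the indicator of $|\tilde m|\le t$ is eventually zero at almost every base point in $\Sigma_{yj}$. Section A.1 finishes the proof, with $g=-\Gamma_1$. ∎

## B Proofs of our main results

In B.1–B.3 the margins are regular, and $C$ denotes a constant that may change between lines. Condition (R1) and the layer-cake formula give, for nonincreasing $\phi\ge0$ with $\phi(\infty)=0$,
$$
\tau^{-1}\mathbb E_{\mathcal D}\,\phi(r/\tau)\le C\int_0^\infty\phi .\tag{3}
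$$
The same holds with $|m|$ in place of $r$, because $r\le\sqrt{2K}|m|$ when $|m|\le\frac1{4K}$. Also $\|A_k(t)\|\le C$, and
$$
\sup_{1\le a\le\lambda}\|A_k(at)-A_k(t)\|\le t^{-1}\mathbb P_{\mathcal D}(t<r\le\lambda t)+C(\lambda-1).\tag{4}
$$

### B.1 Moments, tightness and covariances

**Lemma 1.** *For $q\ge1$, $\ \big\|\sup_{n\ge M}|L_n-L_\infty|\big\|_q\le C_qM^{-1/2}$.*

*Proof.* Let $\Delta_M(x)=\sup_{n\ge M}\|\hat p_n(x)-p(x)\|_\infty$. Sample means are reverse martingales, so Doob's inequality and Hoeffding's lemma give
$$\mathbb P(\Delta_M(x)\ge a)\le2Ke^{-2Ma^2}.\tag{5}$$
If $\Delta_M<|m|/2$, the loss at $z$ equals its limiting value for all $n\ge M$. Minkowski's inequality bounds the required norm by $\mathbb E_{\mathcal D}(2Ke^{-Mm^2/2})^{1/q}$. Apply (3). ∎

Next we reduce the vote to a contest between two labels. Put
$$
F_n=\mathbb E_{\mathcal D}[s\,\mathbb 1(S_n(e)>nr)],\qquad \mathcal C=\{z:r\le T/\sqrt M\},
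$$
$$
R_{M,T}=\mathbb P_{\mathcal D}(z\notin\mathcal C,\ \Delta_M\ge|m|/2)+\mathbb P_{\mathcal D}(z\in\mathcal C,\ \Delta_M\ge\tilde m/2).
$$
Consider $n\ge M$ and a point not counted in $R_{M,T}$. If it lies outside $\mathcal C$, its loss equals the limiting loss, and it contributes nothing to $F_n$. If it lies in $\mathcal C$, then $y$ beats every third label, so the loss is decided by the empirical margin against $j$. This margin equals $sv(r-S_n(e)/n)$. Hence, for $n,n'\ge M$,
$$
|L_n-L_\infty-F_n|\le2R_{M,T}+\mathbb P_{\mathcal D}(z\in\mathcal C,\ S_n(e)=nr),\tag{6}
$$
$$
|L_{n'}-L_n|\le R_{M,T}+\mathbb P_{\mathcal D}\big(z\in\mathcal C,\ (S_n(e)-nr)(S_{n'}(e)-n'r)\le0\big).\tag{7}
$$

**Lemma 2.** *We have $\lim_{T\to\infty}\limsup_{M\to\infty}\sqrt M\|R_{M,T}\|_2=0$ and $\|Z_n-\sqrt nF_n\|_2\to0$.*

*Proof.* For large $M$, points outside $\mathcal C$ have $\sqrt M|m|\ge T/\sqrt{2K}$. By Minkowski's inequality, (5) and (3), their contribution to $\sqrt M\|R_{M,T}\|_2$ is at most
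$$C\int_0^\infty\exp\big(-\max(a,T/\sqrt{2K})^2/4\big)\,da.$$
Points of $\mathcal C$ with $\tilde m\le T/\sqrt M$ have mass $o(M^{-1/2})$ by (R3), since $\tilde m\ge m$ and $|m|\le r$. The rest of $\mathcal C$ contributes at most $CTe^{-T^2/4}$. This proves the first claim.

For the second, use (6) with $M=n$. The Berry–Esseen theorem gives $\mathbb P(S_n(e)=nr)=O(n^{-1/2})$ uniformly on $\mathcal C$, so the last term of (6) has $L^2$ norm $O(Tn^{-3/4})$. ∎

**Lemma 3.** *The sequence $\zeta_N$ is tight, and all its limit points are continuous.*

*Proof.* A jump requires many test points to change their decisions at once. We exclude this using the fact that planar Brownian motion does not hit points.

Summing Lemma 1 over dyadic blocks gives $\|\sup_{t\le\alpha}|\zeta_N(t)|\|_2\le C\sqrt\alpha$. So fix $\alpha\in(0,1)$ and set $M=[\alpha N]$. A *window* is a pair $M\le n<n'\le N$ with $n'-n\le\delta N$. By Lemma 1, it suffices to show that the maximum of $\sqrt N|L_{n'}-L_n|$ over windows tends to zero in probability, as $N\to\infty$ and then $\delta\to0$.

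By Lemma 2, we may fix $T$ and consider only the last term of (7). Say that the points counted there *cross* in the window. Let $\Omega$ be $\sqrt N$ times the largest mass crossing in one window. Then
$$
\mathbb E\Omega^2\le N\,\mathbb E_{\mathcal D^2}[\pi(z,z');\ z,z'\in\mathcal C],
$$
where $\pi(z,z')$ is the probability that both points cross in some common window. Note that $N\,\mathbb P_{\mathcal D}(\mathcal C)^2$ is bounded.

First consider pairs with $\sqrt N|r-r'|\le\eta$. Their contribution vanishes as $N\to\infty$ and then $\eta\to0$, because
$$
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\sup_{0\le u\le2T/\sqrt\alpha}\sqrt N\,\mathbb P_{\mathcal D}(|\sqrt Nr-u|\le\eta)=0.
$$
This follows from (R1) for $u\le\sqrt\eta$ and from (R2) for $u>\sqrt\eta$.

For fixed $\eta$, we claim that $\pi\to0$ uniformly over the other pairs. If not, there are $N\to\infty$, $\delta\to0$ and such pairs with $\pi\ge\epsilon>0$. Pass to a subsequence on which
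$$(\sqrt Nr,\ \sqrt Nr',\ \langle e,e'\rangle)\to(u,u',\varrho),\qquad u,u'\ge0,\quad u\ne u'.$$
By Donsker's theorem for bounded triangular arrays, the walk $N^{-1/2}(S_n(e)-nr,\,S_n(e')-nr')$, with $n=[Nt]$, converges to
$$V(t)=(B(t)-ut,\ B'(t)-u't),$$
where $B,B'$ have correlation $\varrho$. A common crossing puts the walk within its $\delta$-modulus of continuity of the origin. By the portmanteau theorem, $V$ hits the origin during $[\alpha,1]$ with probability at least $\epsilon$.

If $|\varrho|<1$, this is impossible, since points are polar for nondegenerate planar Brownian motion with constant drift. If $\varrho=\pm1$, a hit forces $u'=\pm u$, and hence $u=u'$. This proves the claim and the lemma. ∎

We compute covariances by a Hermite expansion of indicators, as in [DT89]. With $\varphi$ the standard normal density, put $q_k(a)=\int_a^\infty H_k\varphi$ and $w_k(a)=aH_k(a)\varphi(a)$. By Fubini's theorem,
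$$
Q_k(\tau):=\tau^{-1}\mathbb E_{\mathcal D}[s\,q_k(r/\tau)\,e^{\otimes k}]=\int_0^\infty w_k(a)A_k(a\tau)\,da,\qquad\int_0^\infty w_k=\gamma_k.\tag{8}
$$

**Lemma 4.** *The series $\sum_k\|Q_k(\tau)\|^2$ is bounded and converges uniformly in $\tau$. Fix $\theta\in(0,1]$, and put $N=[\tau^{-2}]$ and $n=[\theta^2N]$. As $\tau\downarrow0$,*
$$
\mathbb E[Z_nZ_N]=\sum_{k\ge0}\theta^k\langle Q_k(\tau/\theta),Q_k(\tau)\rangle+o(1),\tag{9}
$$
$$
\mathbb E\big[Z_NH_k(S_N(g)/\sqrt N)\big]=\langle Q_k(\tau),g^{\otimes k}\rangle+o(1).\tag{10}
$$
*For each $k$, (10) is uniform over unit vectors $g$ with a common pointwise bound. For $k\le1$, $g$ need not be a unit vector.*

*Proof.* Parseval's identity gives $\sum_kq_k^2=1-\Phi$. By Dini's theorem, $\epsilon_l=(\sum_{k\ge l}q_k^2)^{1/2}$ tends to zero uniformly on $[0,\infty]$. Minkowski's inequality in $\bigoplus_k\mathbb H^{\otimes k}$ and (3) give
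$$
\Big(\sum_{k\ge l}\|Q_k(\tau)\|^2\Big)^{1/2}\le C\int_0^\infty\min\big(\|\epsilon_l\|_\infty,\sqrt{1-\Phi(a)}\big)\,da,
$$
which proves the first assertion.

By Lemmas 1 and 2, we may replace each $Z_n$ by $\sqrt nF_n$. Now
$$\mathbb E[F_nF_N]=\mathbb E_{\mathcal D^2}\big[ss'\,\mathbb P(S_n(e)>nr,\ S_N(e')>Nr')\big].$$
Uniformly in $z,z'$ with finite $r,r'$, the inner probability is within $o(1)$ of
$$
\mathbb P(G>\theta r/\tau,\ G'>r'/\tau)=\sum_k\theta^k\langle e,e'\rangle^kq_k(\theta r/\tau)\,q_k(r'/\tau),
$$
where $G,G'$ are standard normals with correlation $\theta\langle e,e'\rangle$. To see the uniformity, take any sequence of pairs, extract a subsequence on which the correlations converge and the thresholds converge in $[0,\infty]$, and apply the bivariate Lindeberg theorem.

By Hoeffding's inequality and Cauchy–Schwarz, both probabilities are at most $\exp(-2c_0(r^2+r'^2)/\tau^2)$ for some $c_0>0$. Taking the geometric mean of the two bounds, their difference is $o(1)\exp(-c_0(r^2+r'^2)/\tau^2)$. By (3), this integrates to $o(\tau^2)$, which proves (9).

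The same argument proves (10). It uses $\mathbb E[\mathbb 1(G>a)H_k(G')]=q_k(a)\operatorname{Cov}(G,G')^k$ and the uniform boundedness of every moment of $S_N(g)/\sqrt N$. For $k\le1$, this identity holds whatever the variance of $G'$. ∎

### B.2 Proof of Theorem 1

For necessity we must recover $A_k$ from the averages (8). We use Wiener's theorem on the multiplicative group, a device Rudin [Rud78] applied to boundary values of harmonic functions. For $w\in L^1(0,\infty)$ and real $\omega$, write $\hat w(\omega)=\int_0^\infty w(a)a^{i\omega}da$.

**Theorem 4** (Wiener, Ditkin; [Rud62, §§7.1–7.2], with $a=e^x$). *Let $I$ be a closed subspace of complex $L^1(0,\infty)$, invariant under $w\mapsto\lambda w(\lambda\,\cdot)$ for all $\lambda>0$. If the transforms of its members have no common zero, then $I=L^1$. If they have no common zero other than $0$, then $I$ contains every $w$ with $\int w=0$.*

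**Lemma 5.** *For even $k$ and for $k=1$, $\hat w_k$ has no real zero. For odd $k\ge3$, its only real zero is $0$.*

*Proof.* The function $\Lambda(\beta)=\int_0^\infty a^{\beta-1}\varphi(a)\,da=2^{\beta/2-1}\Gamma(\beta/2)/\sqrt{2\pi}$ has no zeros and satisfies $\Lambda(\beta+2)=\beta\Lambda(\beta)$. Use $\sqrt{k!}\,H_k\varphi=(-1)^k\varphi^{(k)}$, integrate by parts for $\operatorname{Re}\beta>k$, and continue analytically to $\operatorname{Re}\beta>0$. This gives
$$
\sqrt{k!}\int_0^\infty a^{\beta-1}H_k\varphi\,da=
\begin{cases}(\beta-1)(\beta-3)\cdots(\beta-k+1)\,\Lambda(\beta),&k\text{ even},\\(\beta-2)(\beta-4)\cdots(\beta-k+1)\,\Lambda(\beta+1),&k\text{ odd},\end{cases}
$$
with empty products for $k=0,1$. Set $\beta=2+i\omega$. ∎

*Proof of Theorem 1.* **(a) implies (b).** Lemma 1 with $q=4$ supplies the necessary uniform integrability.

**(b) implies (c).** Equation (10) with $k=0$ gives $Q_0(\tau)\to0$. Then (9) gives, for every $\theta\in(0,1]$,
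$$\sum_{k\ge1}\theta^{k-1}\langle Q_k(\tau/\theta),Q_k(\tau)\rangle\to\sigma^2.$$
In particular, $\sum_{k\ge1}\|Q_k(\tau)\|^2\to\sigma^2$. For $\theta<1$, it follows that
$$
\sum_{k\ge1}\Big(\|Q_k(\tau/\theta)\|^2+\|Q_k(\tau)\|^2-2\theta^{k-1}\langle Q_k(\tau/\theta),Q_k(\tau)\rangle\Big)\to0.
$$
This sum is at least
$$\|Q_1(\tau/\theta)-Q_1(\tau)\|^2+(1-\theta)\sum_{k\ge2}\|Q_k(\tau)\|^2,$$
so both of these terms tend to zero.

Let $I_k$ consist of those $w\in L^1$ for which $\int w(a)A_k(a\tau)\,da\to0$ in the complexification of $\mathbb H^{\otimes k}$. This subspace is dilation invariant, and it is closed because $A_k$ is bounded. We have shown that $w_k\in I_k$ for $k\ne1$, and that $w_1-\theta w_1(\theta\,\cdot)\in I_1$ for all $\theta\in(0,1)$. The latter functions have transforms $(1-\theta^{-i\omega})\hat w_1(\omega)$, whose only common zero is $0$.

By Lemma 5 and Theorem 4, $I_k=L^1$ for even $k$, and $I_k$ contains all functions of integral zero for odd $k$. Take $w=\mathbb 1_{[1,1+\eta]}/\eta$ in the even case, and the difference between $w$ and one of its dilates in the odd case. Let $\tau\downarrow0$ and then $\eta\downarrow0$. By (4) and (R2), we obtain the conditions of Definition 2.

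For any balanced ensemble, dominated convergence in (8) gives
$$
Q_k(\tau)\to0\quad(k\ne1),\qquad Q_1(\tau)-\tfrac12A_1(\tau)\to0.\tag{11}
$$
Since $\|Q_1(\tau)\|\to\sigma$, statement (c) follows.

**(c) implies (d).** By (R1), the functions $g_N$ have a common pointwise bound. Lemma 4 and (11), with $\tau=N^{-1/2}$, give
$$
\mathbb E\big(Z_N-S_N(g_N)/\sqrt N\big)^2=\sum_{k\ne1}\|Q_k(\tau)\|^2+\|Q_1(\tau)-g_N\|^2+o(1)\to0.
$$
Balance, (4) and (R2) give $\|g_{[Nt]}-g_N\|\to0$ for each $t>0$. Hence $\zeta_N(t)-S_{[Nt]}(g_N)/\sqrt N\to0$ in probability for each $t$. Both processes are tight with continuous limit points, by Lemma 3 and Donsker's theorem. The convergence is therefore uniform in $t$.

**(d) implies (a).** Apply Donsker's theorem for bounded triangular arrays to $S_{[Nt]}(g_N)/\sqrt N$. ∎

### B.3 Proof of Theorem 2

The Hoeffding decomposition gives $U_n-D_\infty=2S_n(g_D)/n+R_n$, where $R_n$ is a reverse martingale with $\|R_n\|_2=O(1/n)$. Doob's inequality on dyadic blocks gives $\|\max_{2\le n\le N}n|R_n|\|_2=O(\log N)$. We may thus replace $\zeta^D_N$ by $S_{[Nt]}(g_D)/\sqrt N$. With Lemma 3, this proves joint tightness with continuous limit points.

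By (8) and Lemma 4, $(Q_k(\tau))_k\to(\gamma_kA_k)_k$ in $\bigoplus_k\mathbb H^{\otimes k}$. Each $A_k$ lies in the closed span of the tensors $e_z^{\otimes k}$. Given $\epsilon>0$, choose a finite sum $\sum_ic_i\psi_i^{\otimes k_i}$, with bounded unit vectors $\psi_i$, within $\epsilon$ of $(\gamma_kA_k)_k$. Expanding the square and using (9), (10) and convergence of moments in the central limit theorem, we get
$$
\limsup_{n\to\infty}\Big\|Z_n-\sum_ic_iH_{k_i}\big(S_n(\psi_i)/\sqrt n\big)\Big\|_2\le\epsilon.
$$
By orthogonality of the Hermite polynomials, $\sum_ic_iH_{k_i}(B_t(\psi_i)/\sqrt t)$ is likewise within $\epsilon$ of $\sum_k\gamma_kJ_{k,t}(A_k)$ in $L^2$. The multivariate central limit theorem applies jointly to the sums of the $\psi_i$ and $g_D$ at finitely many times. Letting $\epsilon\downarrow0$ identifies the finite-dimensional limits. The values of $\gamma_k$ for odd $k$ give the stated form. ∎

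### B.4 Proof of Theorem 3

By Appendix A.1 and Theorems 1 and 2, it suffices to verify (R3) and (2) for almost every $b$. Then $g_b=-\Gamma_1$.

A finite measure on $\mathbb R^2$ gives mass $O(t^2)$ to the square of side $2t$ centered at Lebesgue-almost every point. Apply this to the laws of $(p_y-p_j,\,p_y-p_\ell)$ for distinct $y,j,\ell$. Each map $b\mapsto(b_j-b_y,\,b_\ell-b_y)$ is a linear surjection. So, for almost every $b$,
$$
\mathbb P_{\mathcal D}(\text{at least two of the }m_\ell\text{ lie in }[-t,t])=O(t^2).\tag{12}
$$
This proves (R3).

Fix $y\ne j$ and $k$, and let $E=\{Y=y,\ m_\ell>0\text{ for all }\ell\ne y,j\}$. On $\{Y=y,\ |m_j|\le t\}$, outside the event in (12), the rival is $j$ exactly when $E$ occurs. Define $\xi$ and $v$ using this fixed $j$. Put $u=p_y-p_j$, $\beta=b_j-b_y$ and $\Xi=(\xi/v)^{\otimes k}$, with $\Xi=0$ when $v=0$. Up to $O(t)$, the contribution of $(y,j)$ to (2) is
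$$
\Psi_\pm(t)=t^{-1}\mathbb E_{\mathcal D}[\Xi;\ E,\ 0\le\pm(u-\beta)\le tv].
$$

Hold all offsets except $b_j$ fixed. Then $E,\Xi,u,v$ do not depend on $\beta$. For integers $1\le i\le n$, let $E_{n,i}=E\cap\{(i-1)/n<v\le i/n\}$. The functions
$$
\beta\mapsto\mathbb P_{\mathcal D}(E_{n,i},\ u\le\beta),\qquad\beta\mapsto\mathbb E_{\mathcal D}[\Xi;\ E_{n,i},\ u\le\beta]
$$
have bounded variation. A Hilbert-valued function of bounded variation is differentiable in norm almost everywhere [Cla36]. Fix a $\beta$ at which all these functions are differentiable, and call their derivatives $f_{n,i}$ and $f^\Xi_{n,i}$. Note that $\sum_if_{n,i}=f_{1,1}$.

On $E_{n,i}$, replace the bound $tv$ in $\Psi_\pm(t)$ by $ti/n$. The change has norm at most
$$
\sum_it^{-1}\mathbb P_{\mathcal D}\big(E_{n,i},\ t(i-1)/n<\pm(u-\beta)\le ti/n\big),
$$
which tends to $f_{1,1}/n$. The modified expression tends to $\sum_i(i/n)f^\Xi_{n,i}$ for either sign. Since $n$ is arbitrary, $\Psi_+(t)$ and $\Psi_-(t)$ are Cauchy as $t\downarrow0$ and have the same limit.

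This last property defines a Borel set of offsets, because $\Psi_\pm$ are measurable in $b$ and right-continuous in $t$. Fubini's theorem and a countable intersection over $y,j,k$ give (2) for almost every $b$. ∎

### B.5 Proof of Proposition 2

We first compute the gain from one more vote, extending the classical binary recursion. Let $\mathcal T(\mathbf n)$ be the set of leading labels in a count vector $\mathbf n$, and let $P_{\mathbf n}(p)$ be its multinomial probability.

Generate $N$ votes by deleting one of $N+1$ votes uniformly at random. If the $N+1$ votes have several leaders, symmetry shows that deletion leaves the law of the winner unchanged. If they have a unique leader $\ell$, only deletion of a vote for $\ell$ matters. Such a deletion produces a given vector $\mathbf n$ with $\ell\in\mathcal T(\mathbf n)$ with probability $p_\ell P_{\mathbf n}(p)$. The extra vote then increases the accuracy by $\mathbb 1(\ell=y)-\mathbb 1(y\in\mathcal T(\mathbf n))/|\mathcal T(\mathbf n)|$. Summing,
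$$
\mathbb EL_N-\mathbb EL_{N+1}=\sum_{y\ne j}\ \sum_{|\mathbf n|=N:\ y,j\in\mathcal T(\mathbf n)}\frac1{|\mathcal T(\mathbf n)|}\int(p_y-p_j)f_yP_{\mathbf n}\,dp.\tag{13}
$$

Put $u=p_y-p_j$, and let $\tilde p$ be $p$ with coordinates $y$ and $j$ exchanged. The function $\psi=(f_y(p)-f_y(\tilde p))/u$ extends continuously to $u=0$, where it equals $(\partial_y-\partial_j)f_y$. Since $n_y=n_j$, the integral in (13) equals $\frac12\int u^2\psi P_{\mathbf n}\,dp$.

Now $P_{\mathbf n}$ is $N!/(N+K-1)!$ times the Dirichlet$(\mathbf n+\mathbf 1)$ density. Under this law, uniformly in $\mathbf n$,
$$
\mathbb Eu^2=\frac{2(n_y+1)}{(N+K)(N+K+1)},\qquad\mathbb Eu^4=O(N^{-2}),\qquad\mathbb E|p-\mathbf n/N|^2=O(N^{-1}).
$$
By Cauchy–Schwarz and uniform continuity of $\psi$, the integral in (13) is therefore $N^{-K}\big((p_y\psi)(\mathbf n/N)+o(1)\big)$, uniformly in $\mathbf n$.

Vectors with a third leader exist only if $K\ge3$, and then number $O(N^{K-3})$, so they are negligible. The others have $|\mathcal T(\mathbf n)|=2$ and are indexed by $(n_\ell)_{\ell\ne y,j}$, whose sum must have the parity of $N$. Adding (13) for $N$ and $N+1$ removes this parity restriction. The resulting Riemann sum gives
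$$\mathbb EL_N-\mathbb EL_{N+2}=(2c+o(1))N^{-2}.$$
Sum over $N,N+2,\dots$, using $\mathbb EL_N\to L_\infty$ from Lemma 1. ∎
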